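# Pool Capacity: A Sharp Threshold for Hybrid Draft Trees in Stochastic Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

RheoSampling makes dynamic draft trees stochastic by placing one sampled token among the top-ranked children of each node. We ask how much any proxy probability, rheostat, pruning rule and lossless verifier can extract from such pools in one round, as the node budget $R$ grows at fixed pool size. The answer depends on the *capacity* $C$ of the pool, which is the average entropy of the calibrated draft distribution after its tail is merged into one symbol.

Let $D$ be the per-token KL divergence from target to calibrated draft. Assume that likelihood ratios are bounded and that the rates $C$ and $D>0$ exist. If $C<D$, the accepted length is bounded in probability over all methods and budgets. If $C>D$, an explicit method accepts $(1-\varepsilon)\log R/D$ tokens with probability bounded away from zero, and no tree of any shape improves the constant $1/D$.

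When the distributions at different prefixes are i.i.d. and nondegenerate, we find the optimal mean acceptance length up to constant factors, uniformly through the transition. It is $\Theta(1)$ for $C<D$, $\Theta(\sqrt{\log R})$ for $C=D$, and $\Theta(\log R)$ for $C>D$. In this model RheoSampling itself stays bounded unless its single-layer acceptance rate is one. Both theorems hold for every subset-closed family of bounded pools that contains the singletons, with capacity expressed through Körner's entropy.

## 1 Introduction

Large language models produce one token per forward pass, which makes generation slow. Speculative decoding [2, 3] lets the target model check many drafted tokens at once, and dynamic trees [4] spend the drafting budget on the most promising prefixes. Hu, Weng, Zhang and Yairi [1] recently showed how to sample inside such trees without changing the output law. Their method, RheoSampling, gives each expanded node a *hybrid pool* of top-ranked tokens and one sampled token. It scores the sample by a proxy probability and verifies the pruned tree layer by layer.

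The proxy, the rheostat, the pruning rule and the verifier can all be changed, so it is natural to ask where such improvements end. Known limits give acceptance lengths proportional to $\log R$ for deterministic trees or token-by-token verification [9, 10, 11]. They place no hybrid constraint on the children of a node. Known optimality results for hybrid pools concern one layer at a time [5, 8]. Neither line of work says whether one sampled token per node can sustain growth with the budget.

We show that it sometimes can, and we locate the threshold. A single sample covers the tail imperfectly, and a layer-by-layer verifier pays for this at every step. Deterministic children, however, are present more often than the target needs them. A verifier that reads whole paths can use this surplus to cover later errors of the samples. The balance changes by $C-D$ per token on average, and the sign of this drift decides the outcome.

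Our contributions are the following. They concern one round, bounded pools and bounded likelihood ratios, with depth and beam width free to grow with $R$.

- **A capacity threshold.** For possibly dependent text whose rates $C$ and $D>0$ exist, $C<D$ keeps the accepted length bounded in probability. This holds even with unlimited draft lookahead and a verifier that knows the entire target. For $C>D$, the largest depth available to any tree, $\log R/D$ to first order, is reached with constant probability (Theorem 1).
- **The optimal acceptance length.** For nondegenerate i.i.d. distributions we prove upper and lower bounds that match up to constants. They include a $\sqrt{\log R}$ law throughout the window $|C-D|\le1/\sqrt{\log R}$ (Theorem 2).
- **An explicit method.** The lower bounds are attained by a simple tree and a verifier that reads only that tree. For hybrid pools, the tree scores the sampled token by the residual mass $z$.
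- **When one sample is enough.** A hybrid pool has the capacity of an unrestricted pool of equal size exactly when $z$ is at most the probability of each deterministic token (Proposition 2). There are also models in which up to $R$ hybrid slots per node yield at most four tokens per round, while two sampled slots yield $\Theta(\log R)$.

## 2 Preliminaries

### 2.1 Tree-Based Speculative Decoding

Let $\mathcal V$ be a finite vocabulary. The target has a next-token distribution, or *row*, $p_u$ at every prefix $u$. For any collection $f$ of vectors indexed by prefixes, write $f(u)=\prod_k f_{u_{<k}}(u_k)$. Logarithms are natural.

**The drafter's knowledge.** We treat the target $\mathbf p=(p_u)$ as random and let $\mathbf d$ be everything the drafter knows, including its own logits at all prefixes. Define
$$q(u)=\mathbb E[p(u)\mid\mathbf d],\qquad q_u(v)=q(uv)/q(u).$$
For a calibrated draft model, $q$ is the draft distribution. Otherwise it is the recalibrated one, so our upper bounds also cover miscalibrated drafts. Throughout, we assume $q>0$ and $p_u\le\rho q_u$ for a constant $\rho$.

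In the *fresh-row model*, $\mathbf d=(d_u)$ and the pairs $(d_u,p_u)$ are i.i.d. over prefixes, as in [9, 10]. Then $q_u=\mathbb E[p_u\mid d_u]$.

**Methods.** A method uses $\mathbf d$ and private randomness to draw a prefix-closed tree $T$ with at most $R$ non-root nodes. Its verifier outputs a node $U\in T$ and one more token. Put $L=|U|$. The *acceptance length* is
$$\tau=1+\mathbb EL=\sum_{n\ge0}\Pr(L\ge n).$$
Extend the output to an infinite text $X$ by fresh target samples. Following [1], the method is *lossless* if $X$ has law $p$ given $(\mathbf d,\mathbf p)$. All methods below are lossless. In upper bounds, the verifier may read all of $\mathbf p$ and all of the drafter's randomness.

### 2.2 Candidate Pools

A *pool family* $\mathcal F_u$ lists the sets of children allowed at $u$. We require that it be closed under subsets, contain all singletons, and contain only sets of size at most $K$. It is a function of $\mathbf d$, and in the fresh-row model a fixed function of $d_u$. Let $\tau^*(R)$ be the supremum of $\tau$ over methods whose trees respect these families.

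The *hybrid family* fixes $K-1\ge1$ lead tokens $x_1,\dots,x_{K-1}$ and allows every set with at most one other token. We write $z=1-\sum_iq_u(x_i)$ for the residual mass.

RheoSampling takes the top $m$ tokens, samples one token from the renormalized tail, and fills the remaining slots in rank order. Its $K$ slots therefore always contain the top $K-1$ tokens. So its trees respect the hybrid family for every $m$, proxy, tail distribution and pruning rule.

## 3 Method

### 3.1 The Saturation of Layer-by-Layer Verification

A larger budget alone does not take RheoSampling far.

**Proposition 1 (Saturation).** *In the fresh-row model, let $\alpha$ be the mean single-layer acceptance rate of RheoSampling on its unpruned $K$-slot pool. If $\alpha<1$, its acceptance length is at most $1/(1-\alpha)$ for every budget, depth and beam width.*

The proof is in Appendix A.

### 3.2 Pool Capacity and Its Proxy

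Fix a node and drop its index. Let $\mathcal P$ be the convex hull of the indicator vectors of sets in $\mathcal F$. Its points are the inclusion probabilities of random pools. Define
$$\operatorname{cap}(q,\mathcal F)=\max_{\pi\in\mathcal P}\sum_vq(v)\log\frac{\pi(v)}{q(v)}.$$
This is $H(q)$ minus the entropy of $q$ with respect to $\mathcal P$, as defined by Körner and Csiszár et al. [15, 16]. From now on $\pi$ denotes the maximizer, which is positive and unique by strict concavity. Our *proxy* is
$$w(v)=q(v)/\pi(v).$$
The proxies in any allowed pool sum to at most one (Lemma 1 in Appendix B).

**Proposition 2 (Two capacities).** *Let $2\le K<|\mathcal V|$.*

1. *For the hybrid family, $w=q$ on the lead tokens and $w=z$ elsewhere. The capacity is $H(q(x_1),\dots,q(x_{K-1}),z)$.*
2. *For the family of all sets of size at most $K$, we have $\pi=\min(1,cq)$, where $c$ is chosen so that $\sum_v\pi(v)=K$.*
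3. *The two capacities are equal if and only if $z\le\min_iq(x_i)$.*

RheoSampling uses the proxy $\min\{q(x_m),z\}$. For a calibrated draft and $m=K-1$, part 3 says that one sample loses no capacity exactly when this minimum is attained by $z$.

### 3.3 Tree Construction and Verification

**The tree.** Choose a depth $N\ge1$ with $KN^2\le R$, and set $\eta=KN^2/R$. A prefix $u$ of length less than $N$ is *wide* if its path score satisfies $w(u)\ge\eta$, and *narrow* otherwise. The pools $\mathcal C_u$ are drawn independently.

- A wide node draws a pool from $\mathcal F_u$ with inclusion probabilities $\hat\pi_u=\pi_u$.
- A narrow node draws a single child from $\hat\pi_u=q_u$.

For hybrid pools, this is a rheostat with two positions. It uses $m=K-1$ while the path score is high, and then continues with a sampled chain.

**The verifier.** We use the post-order traversal of [7, 8] with a new rule for allocating probability. Put
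$$r_u(v)=p_u(v)/\hat\pi_u(v),\qquad \Lambda_u=\max_v p_u(v)/q_u(v).$$
The call $\mathrm{Visit}(u,a)$ is designed to succeed with probability $a$, averaged over the subtree of $u$.

> **Algorithm 1.** Set $U=\mathrm{Visit}(\varnothing,1)$. Output $U$ and a token drawn from $p_U$.
>
> $\mathrm{Visit}(u,a)$:
> 1. If $|u|=N$, return $u$ with probability $a$, and otherwise fail.
> 2. Set $b=a/(1+2a\Lambda_u)$ and $s=0$.
> 3. For each $v\in\mathcal C_u$ in a fixed order, call $\mathrm{Visit}\big(uv,\ b\,r_u(v)/(1-s)\big)$. If it returns a node, return that node. Otherwise add $b\,r_u(v)$ to $s$.
> 4. Return $u$ with probability $(a-b)/(1-b)$, and otherwise fail.

Given the tree and the rows, this takes $O(R|\mathcal V|)$ operations. Its performance depends on two quantities along a target text $X$:
$$I_n=\log\frac{p(X_{\le n})}{q(X_{\le n})},\qquad S_n=\log\frac{p(X_{\le n})}{\pi(X_{\le n})}=I_n+\log w(X_{\le n}).$$

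**Proposition 3 (Losslessness and depth).** *The tree has at most $R$ non-root nodes, and Algorithm 1 is lossless for every target. When $p_u\le\rho q_u$, for all $n\le N$,*
$$\Pr(L\ge n)\ \ge\ \mathbb E\Big(1+\rho\sum_{k=0}^{n-1}e^{S_k}+\rho\eta\sum_{k=0}^{n-1}e^{I_k}\Big)^{-2}.\tag{1}$$

## 4 Theoretical Guarantees

**The adaptivity challenge.** A drafter may correlate its pools, alter its tail distributions and prune after inspecting distant descendants. The proxy controls all these choices at once, because each layer of any admissible tree has total path score at most one.

**Theorem 1 (Capacity threshold).** *In the setting of Section 2, with no independence assumption on the rows, suppose that almost surely*
$$\frac{I_n}{n}\to D,\qquad -\frac{\log w(X_{\le n})}{n}\to C$$
*for constants $C$ and $D>0$.*

1. *If $C<D$, then $\Pr(L\ge n)\to0$ as $n\to\infty$, uniformly over all budgets and all methods that respect the pool families.*
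2. *If $C>D$, there is $\theta>0$ such that, for every $\varepsilon\in(0,1)$, Algorithm 1 with $N=\lceil(1-\varepsilon)\log R/D\rceil$ satisfies $\liminf_{R\to\infty}\Pr(L=N)\ge\theta$.*
3. *For every $\varepsilon>0$, $\Pr\big(L\ge(1+\varepsilon)\log R/D\big)\to0$ as $R\to\infty$, uniformly over all methods, even with unrestricted pools.*

**Proof sketch.** A prefix cannot be accepted more often than it is drafted. The bound on path scores turns this into $\Pr(L\ge n)\le\Pr(S_n\le t)+e^{-t}$, which proves part 1. If $C>D$, the series $\sum_ke^{S_k}$ converges, and (1) proves part 2. Part 3 counts nodes. Appendix D gives the details.

In the fresh-row model the limits exist, with
$$C=\mathbb E\operatorname{cap}(q_u,\mathcal F_u),\qquad D=\mathbb E\,\mathrm{KL}(p_u\|q_u),$$
and $S$ is a random walk with drift $D-C$. We can then describe the whole transition.

**Theorem 2 (Optimal acceptance length).** *In the fresh-row model, suppose that $D\ge\kappa$ and $\mathbb ES_1^2\ge\kappa$ for some $\kappa>0$. For all $R\ge2$,*
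$$\tau^*(R)\asymp\begin{cases}\sqrt{\log R}+(C-D)\log R,&C\ge D,\\[4pt] \min\Big\{\sqrt{\log R},\ \dfrac1{D-C}\Big\},&C<D.\end{cases}$$
*The implied constants depend only on $K,\rho,\kappa$, and in particular not on $|\mathcal V|$. Algorithm 1 attains this order once $R$ exceeds a constant depending on $K,\rho,\kappa$.*

**Proof sketch.** Let $\nu$ be the first time $S$ reaches $1$, and take $N\asymp\log R$. We show that $\tau^*(R)\asymp\mathbb E\min(\nu,N)$.

(i) Losslessness bounds acceptance by the worst prefix on the path. Each unit rise in the maximum of $S$ therefore costs a constant factor.

(ii) Lookahead can steer the tree toward subtrees where the next rise is delayed. Comparing two target paths that share the drafter's information shows that this gains only a constant factor.

(iii) Before $\nu$, the sum $\sum_ke^{S_k}$ is bounded on average, so (1) matches the upper bound.

The full proof is in Appendix E.

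**Remark.** In the fresh-row model $D=\mathbb EH(q_u)-\mathbb EH(p_u)$. For hybrid pools with renormalized tail $\tilde q_u$, this gives
$$C-D=\mathbb EH(p_u)-\mathbb E[zH(\tilde q_u)].$$
Under the assumptions of Theorem 2, one sampled token per node thus permits unbounded acceptance length exactly when the target's mean entropy is at least the mean entropy that the draft leaves in its tail.

## 5 Examples

### 5.1 All Three Regimes on Three Tokens

Let $\mathcal V=\{1,2,3\}$. Independently at each prefix, the target gives probability $1-x$ to a uniformly random token and $x/2$ to each of the others. The drafter does not know which token is favored, so $q_u$ is uniform.

Take $K=2$. The hybrid capacity is $H(1/3,2/3)\approx0.918$ bits, and unrestricted two-slot pools have capacity $1$ bit. The divergence is $D=\log3-H(1-x,x/2,x/2)$. Let $x_*\approx0.1245$ be the value in $(0,1/4)$ at which $D$ equals the hybrid capacity.

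For $x\le1/4$, RheoSampling has $\alpha<1$. Indeed, some token enters its pool with probability at most $2/3$, and that token is the favored one with probability $1/3$. Proposition 1 and Theorem 2 give the following acceptance lengths.

| $x$ | $D$ (bits) | RheoSampling | Best hybrid method | Best two-slot method |
|---|---|---|---|---|
| $1/4$ | 0.524 | $\Theta(1)$ | $\Theta(\log R)$ | $\Theta(\log R)$ |
| $x_*$ | 0.918 | $\Theta(1)$ | $\Theta(\sqrt{\log R})$ | $\Theta(\log R)$ |
| $1/9$ | 0.971 | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log R)$ |
| $1/20$ | 1.249 | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

In the first two rows, RheoSampling can be improved by an unbounded factor within its own pool family. In the third, an unbounded improvement requires a different family.

### 5.2 Deterministic Slots Cannot Replace a Second Sample

Let $|\mathcal V|\ge R^3$ be divisible by three. Let each $p_u$ be uniform on an independent, uniformly random two-thirds of the vocabulary, unknown to the drafter.

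Consider hybrid pools with any $K\le R$. The first $n$ target tokens include a lead token with probability at most $nR/|\mathcal V|$. The tree has at most one depth-$n$ node whose path avoids lead tokens, and this node has positive target probability with probability $(2/3)^n$. Hence every hybrid method has
$$\tau\le\sum_{n=0}^R\Big((2/3)^n+\frac{nR}{|\mathcal V|}\Big)\le4.$$

For unrestricted two-slot pools we have $\rho=3/2$, $D=\log(3/2)$, $C=\log2$ and $S_1=\log(3/4)$. Theorem 2 gives $\tau^*(R)=\Theta(\log R)$ with absolute constants.

## 6 Related Work

**Tree structures and their limits.** EAGLE-2 [4] ranks nodes by path probability. RheoSampling [1] and TreeSpark [14] admit sampled slots without looking at their tokens, while DICE [13] shares the verifier's noise with the drafter.

Pankratov and Alistarh [9] prove the rate $\log R$ over the entropy for deterministic trees. Pan [10] proves the cross-entropy rate for priority trees and for lists verified token by token. Kobus and Gündüz [11] relate the rate to channel simulation and to $D$, and Hu et al. [12] bound verification on a fixed tree. Our bounds cover random trees and sequence-level verifiers, and they show that a constraint on pools can change the order of growth.

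**Verification strategies.** Hu et al. [5] solve the single-layer problem for lead tokens plus one tail sample. Block verification [6] is optimal on a chain, and Lemma 2 extends its upper-bound argument to random trees. Traversal Verification [7] and UniVer [8] pass acceptance probabilities down a tree, and UniVer is optimal at each hybrid node given the probability passed to it. The traversal in Algorithm 1 and the principle behind its losslessness are theirs. We add the allocation rule, the bound (1), and order-optimality against all drafters and verifiers.

**Information theory and probability.** Lemma 1 is the antiblocking relation of [16]. The vector $\min(1,cq)$ is the resampling rule of Fearnhead and Clifford [17]. Part 3 of Theorem 1 is the standard $e^{\mathrm{KL}}$ sample-size argument [18], included to show that part 2 is sharp. The threshold is analogous to percolation on trees [22]. Our comparison of $\max_ke^{S_k}$ with $\sum_ke^{S_k}$ follows the theory of branching processes in random environments [19].

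## 7 Conclusion

Under our assumptions, the potential of a candidate pool is set by its capacity. When the capacity is below the draft's divergence, no proxy, rheostat, pruning rule or verifier turns a larger budget into unbounded acceptance. When it is above, one sampled token per node reaches the best possible depth with constant probability. In the fresh-row model, a $\sqrt{\log R}$ window joins the two regimes.

## A Saturation of RheoSampling (Proof of Proposition 1)

Fix $(\mathbf d,\mathbf p)$. At every prefix $u$, draw an independent sample $Y_u$ from RheoSampling's tail distribution $\tilde q_u$. Let $T$ be the pruned tree, with its sampled slots marked. RheoSampling ranks nodes by score, then by depth, then from left to right. In this order a parent precedes its children, and a sampled slot precedes its fill siblings [1].

Suppose $u\in T$ has no sampled child in $T$. We claim that changing $Y_u$ does not change $T$. This is clear if $u$ is not expanded. Otherwise, induction on depth shows that the nodes preceding its sampled slot are unchanged. The expansion of such a node is decided by the nodes of its layer that precede it. The pools of nodes other than $u$ are unaffected, and the only children of $u$ that precede the slot are among its top $m$ tokens. All of $T$ precedes the slot, which proves the claim.

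Given $T$, the samples $Y_u$ at these nodes are therefore independent with their original laws.

A *speculative step* at $u$ emits $Y_u$ with probability $\min(1,p_u(Y_u)/\tilde q_u(Y_u))$, and otherwise samples from the normalized $(p_u-\tilde q_u)_+$. If the sampled slot survives, this is the law of RheoSampling's emitted token. If it does not, RheoSampling emits a token with law $p_u$, and so does a speculative step on the unused $Y_u$.

We may thus generate the text by speculative steps at all prefixes and stop on leaving $T$. If $L\ge n$, each of the first $n$ steps emits a token of its unpruned pool. After averaging over fresh rows, these events are independent and have probability $\alpha$. Hence $\Pr(L\ge n)\le\alpha^n$. ∎

## B Structural Properties of the Proxy

**Lemma 1 (Proxy mass).** *A positive vector $\pi\in\mathcal P$ is the maximizer if and only if $\sum_{v\in\mathcal C}q(v)/\pi(v)\le1$ for every $\mathcal C\in\mathcal F$. Consequently $w_u\le1$, and every tree that respects the families satisfies*
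$$\sum_{u\in T,\ |u|=n}w(u)\le1.\tag{2}$$

*Proof.* The objective is concave, and its derivative at $\pi$ toward $\pi'$ is $\sum_vq(v)\pi'(v)/\pi(v)-1$. So $\pi$ is optimal exactly when this is nonpositive on $\mathcal P$. By linearity it suffices to check indicator vectors. Singletons give $w_u\le1$, and (2) follows by induction on $n$. ∎

*Proof of Proposition 2.* The lead tokens together with one tail sample have $\pi=1$ on the leads and $\pi=q/z$ elsewhere. Every hybrid pool then has proxy mass at most $\sum_iq(x_i)+z=1$. Lemma 1 gives part 1.

The vector in part 2 lies in $[0,1]^{\mathcal V}$ and sums to $K$, so it is a mixture of indicators of $K$-sets. Its proxy is $\max(q,1/c)$. Suppose $j$ tokens have $q\ge1/c$. Then $j\le K$, and the other tokens have total probability $(K-j)/c$. The heaviest $K$-set consists of those $j$ tokens and $K-j$ others, so its proxy mass is one. Lemma 1 gives part 2.

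The capacities agree exactly when the hybrid maximizer satisfies the condition of Lemma 1 for all $K$-sets. If $z\le\min_iq(x_i)$, a full hybrid pool is a heaviest $K$-set, and the condition holds. Otherwise, replacing the lightest lead by a second tail token gives proxy mass above one. ∎

## C Losslessness and Depth of Algorithm 1 (Proof of Proposition 3)

**Step 1: Size.** By (2), each layer has at most $1/\eta$ wide nodes. A layer is therefore larger than the previous one by at most $(K-1)/\eta$. Since $\eta\le1$, each layer has at most $NK/\eta$ nodes. The total is at most $N^2K/\eta=R$.

**Step 2: The calls are valid.** Every drawn pool satisfies $\sum_{v\in\mathcal C_u}r_u(v)\le\Lambda_u$. This is immediate at narrow nodes. At wide nodes it follows from $r_u\le\Lambda_uw_u$ and Lemma 1. Thus $s+b\,r_u(v)\le b\Lambda_u\le1/2$, and every probability passed to a child lies in $[0,1]$.

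**Step 3: Losslessness.** Fix $(\mathbf d,\mathbf p)$, and complete any returned node to an infinite text by sampling from the target. We claim that for every event $E$ about this text,
$$\Pr\big(\mathrm{Visit}(u,a)\text{ succeeds and the text lies in }E\big)=a\,p(E\mid u).\tag{3}$$
The probability is over the pools at and below $u$, the verifier's coins and the completion.

The claim is clear at depth $N$. Assume it for the children of $u$, and condition on $\mathcal C_u$. The calls to different children use independent randomness. Their failure probabilities telescope, so the call for $v$ is reached with probability $1-s$. It therefore contributes $b\,r_u(v)\,p(E\mid uv)$. Averaging over $\mathcal C_u$ gives
$$b\sum_v\hat\pi_u(v)\,r_u(v)\,p(E\mid uv)=b\,p(E\mid u).$$
In particular, line 4 is reached with probability $1-b$, and it contributes $(a-b)p(E\mid u)$. This proves (3). At the root $a=1$, so the call always succeeds and the method is lossless.

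**Step 4: Depth.** Fix $n\le N$. For $|u|\le n$, let $f(u,a)$ be the probability that $\mathrm{Visit}(u,a)$ returns a node of depth at least $n$. For a target continuation $X$ of $u$, put
$$W_u=\sum_{k=|u|}^{n-1}\Lambda_{X_{\le k}}\prod_{j=|u|+1}^kr_{X_{<j}}(X_j).$$
We show by backward induction that $f(u,a)\ge a\,\mathbb E(1+aW_u)^{-2}$. For $|u|=n$ this follows from (3).

For $|u|<n$ and next token $v$, we have $W_u=\Lambda_u+r_u(v)W_{uv}$. The probability passed to $uv$ is at most
$$\frac{b\,r_u(v)}{1-b\Lambda_u}=\frac{a\,r_u(v)}{1+a\Lambda_u}.$$
Summing over the children as in Step 3,
$$f(u,a)\ge b\sum_vp_u(v)\,\mathbb E\Big(1+\frac{a\,r_u(v)W_{uv}}{1+a\Lambda_u}\Big)^{-2}=b(1+a\Lambda_u)^2\,\mathbb E(1+aW_u)^{-2}.$$
Since $(1+a\Lambda_u)^2\ge1+2a\Lambda_u$, the prefactor is at least $a$.

**Step 5: The root.** We have $W_\varnothing\le\rho\sum_{k<n}p(X_{\le k})/\hat\pi(X_{\le k})$. If all proper prefixes of $X_{\le k}$ are wide, the $k$-th ratio is $e^{S_k}$. Otherwise let $X_{\le j}$ be the first narrow one. Path scores never increase, so the later prefixes are narrow too, and the ratio is $w(X_{\le j})e^{I_k}<\eta e^{I_k}$. Averaging over $(\mathbf d,\mathbf p)$ proves (1). ∎

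## D The Capacity Threshold

### D.1 A Ceiling for Every Method

Fix a method and define
$$\Pi(u)=\Pr(u\in T\mid\mathbf d),\qquad M_n=\frac{\Pi(X_{\le n})}{\pi(X_{\le n})}.$$
The drafter does not see $\mathbf p$, so conditioning on $\mathbf p$ as well leaves $\Pi$ unchanged.

**Lemma 2 (Acceptance ceiling).** *Every method satisfies*
$$\Pr(L\ge n)\le\mathbb E\min_{0\le k\le n}M_ke^{-S_k},\tag{4}$$
*and, for $n\ge1$ and all real $t$,*
$$\Pr(L\ge n)\le\Pr(I_n\le t)+Re^{-t}.\tag{5}$$
*If it respects the pool families, it also satisfies*
$$\Pr(L\ge n)\le\Pr(S_n\le t)+e^{-t}.\tag{6}$$

*Proof.* Condition on $(\mathbf d,\mathbf p)$. Fix $k\le n$ and a word $x$ of length $n$ with $p(x)>0$. On $\{L<k\}$, all tokens after position $k$ are fresh target samples. Hence
$$\Pr(X_{\le n}=x,\ L<k)=\Pr(X_{\le k}=x_{\le k},\ L<k)\,\frac{p(x)}{p(x_{\le k})}.$$
By losslessness, the same identity holds without the event $\{L<k\}$. By subtraction, it holds with $\{L\ge k\}$ in its place. Acceptance of $x_{\le k}$ requires $x_{\le k}\in T$, so
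$$\Pr(X_{\le n}=x,\ L\ge n)\le p(x)\,\frac{\Pi(x_{\le k})}{p(x_{\le k})}.$$
Minimizing over $k$, summing over $x$ and averaging gives (4).

Taking $k=0$ or $k=n$ gives $\Pr(L\ge n)\le\mathbb E\sum_{|u|=n}\min(p(u),\Pi(u))$. Terms with $p(u)\le e^tq(u)$ contribute at most $\Pr(I_n\le t)$. Markov's inequality gives $\Pr(p(u)>e^tq(u)\mid\mathbf d)\le e^{-t}$, and $\sum_{|u|=n}\Pi(u)\le R$. This proves (5).

Finally, $\mathbb EM_n=\mathbb E\sum_{|u|=n}\Pi(u)w(u)\le1$ by (2). Since $\min(1,M_ne^{-S_n})\le\mathbf 1\{S_n\le t\}+e^{-t}M_n$, we obtain (6). ∎

### D.2 Proof of Theorem 1

For part 1, take $t=n(D-C)/2$ in (6). For part 3, take $n=\lceil(1+\varepsilon)\log R/D\rceil$ and $t=(1+\varepsilon/2)\log R$ in (5). Both bounds tend to zero and do not depend on the method.

For part 2, the condition $KN^2\le R$ holds for large $R$. Almost surely $\max_{k<N}I_k\le ND+o(N)$, so
$$\eta\sum_{k<N}e^{I_k}\le KN^3R^{-\varepsilon+o(1)}\to0.$$
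Also $S_k/k\to D-C<0$, so $\sum_ke^{S_k}$ is almost surely finite. By bounded convergence, the right side of (1) at $n=N$ tends to
$$\theta=\mathbb E\Big(1+\rho\sum_{k\ge0}e^{S_k}\Big)^{-2}>0.\qquad∎$$

## E The Optimal Acceptance Length

### E.1 Setup and Notation

We work under the assumptions of Theorem 2. Constants depend only on $K,\rho,\kappa$, and $a\wedge b$ means $\min(a,b)$. Put $\Delta=C-D$ and $\xi_k=S_k-S_{k-1}$.

Every step of $X$ meets a fresh pair $(d_u,p_u)$. So $S$ and $I$ are random walks, with drifts $-\Delta$ and $D$. We have $\xi_1\le I_1\le\log\rho$ and $\mathbb Ee^{-\xi_1}\le\mathbb E\sum_v\pi_\varnothing(v)\le K$. Hence
$$\mathbb E\xi_1^4\lesssim1,\qquad\mathbb EI_1^4\lesssim1,\qquad|\Delta|\lesssim1,\qquad\kappa\le D\le\log\rho.$$

Let $\nu_0=0$, and let $\nu_{i+1}$ be the first $k>\nu_i$ with $S_k\ge S_{\nu_i}+1$. These times may be infinite. Write $\nu=\nu_1$ and $G_N=\mathbb E(\nu\wedge N)$. For $y>0$, the walk has reached $y$ by time $\nu_{\lceil y\rceil}$. The strong Markov property therefore gives
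$$\mathbb E\big[\inf\{k:S_k\ge y\}\wedge N\big]\le\lceil y\rceil\,G_N.\tag{7}$$

We defer the proofs of the next two lemmas to Appendix E.3.

**Lemma 3 (First passage).** *For $N\ge1$, we have $G_N\asymp\sqrt N+\Delta N$ if $\Delta\ge0$, and $G_N\asymp\min(\sqrt N,1/|\Delta|)$ if $\Delta<0$.*

**Lemma 4 (Lookahead).** *The function $Q(\mathbf d)=\mathbb E[\nu\wedge N\mid\mathbf d]$ satisfies $\|Q\|_2\lesssim G_N$.*

### E.2 Proof of Theorem 2

The expressions in Lemma 3 change by at most a constant factor when $N$ does. It therefore suffices to bound $\tau^*(R)$ above and below by $G_N$, each time for some $N\asymp\log R$.

**Upper bound.** Take $N=\lceil2\log R/D\rceil$. The fourth-moment bound gives $\Pr(I_n\le nD/2)\lesssim n^{-2}$. By (5) with $t=nD/2$,
$$\sum_{n\ge N}\Pr(L\ge n)\lesssim\sum_{n\ge N}\big(n^{-2}+Re^{-nD/2}\big)\lesssim1.$$

Let $\mathcal G_k$ be generated by $\mathbf d$, by $X_{\le k}$, and by the target rows at the proper prefixes of $X_{\le k}$. Given $\mathcal G_k$ with $X_{\le k}=u$, the next token has law $q_u$. If $\Pi(u)>0$, the vector $(\Pi(uv)/\Pi(u))_v$ consists of the inclusion probabilities of the pool at $u$ given $u\in T$. Lemma 1 then gives
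$$\mathbb E[M_{k+1}\mid\mathcal G_k]=M_k\sum_vw_u(v)\frac{\Pi(uv)}{\Pi(u)}\le M_k.$$
If $\Pi(u)=0$, then $M_k=M_{k+1}=0$. So $M$ is a nonnegative supermartingale with $M_0=1$, and each $\nu_i$ is a stopping time for this filtration.

Put $B_i=\min(1,e^{-i}M_{\nu_i})$ when $\nu_i<\infty$, and $B_i=0$ otherwise. Optional stopping gives $\mathbb EB_i^2\le\mathbb EB_i\le e^{-i}$. For $\nu_i\le n<\nu_{i+1}$, the minimum in (4) is at most $B_i$. Thus
$$\sum_{n<N}\Pr(L\ge n)\le\sum_{i\ge0}\mathbb E\Big[B_i\big((\nu_{i+1}-\nu_i)\wedge N\big);\ \nu_i<\infty\Big].$$

Let $\mathbf d^u=(d_{uy})_y$ be the drafter's information at and below $u$. Given $\mathcal G_{\nu_i}$, the truncated gap has mean $Q(\mathbf d^u)$ with $u=X_{\le\nu_i}$. For fixed $u$, the event $\{\nu_i=|u|,\ X_{\le|u|}=u\}$ involves only rows at proper prefixes of $u$. It is therefore independent of $\mathbf d^u$, which has the law of $\mathbf d$.

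By Cauchy–Schwarz, the $i$-th term is at most $e^{-i/2}\|Q\|_2$. Summing over $i$ and using Lemma 4 and $G_N\ge1$, we get $\tau\lesssim G_N$.

**Lower bound.** For bounded $R$ it is enough that $\tau\ge1$. Otherwise take $N=\lfloor\log R/(2\log\rho)\rfloor$, with $R$ large enough that $N\ge1$ and $KN^3\le\sqrt R$. Then $\eta\sum_{k<N}e^{I_k}\le KN^3\rho^N/R\le1$.

Put $Z_n=\sum_{k\le n}e^{S_k}$. By (1) and Jensen's inequality,
$$\tau\ge\mathbb E\sum_{n<\nu\wedge N}(1+\rho+\rho Z_n)^{-2}\ge\frac{G_N}{(1+\rho+\rho\bar Z)^2},\qquad\text{where }\ \bar Z=\frac1{G_N}\mathbb E\sum_{n<\nu\wedge N}Z_n.$$
It remains to show that $\bar Z\lesssim1$. Exchange the sums and apply (7) at time $k$ with $y=1-S_k$. For either $t\in\{1/4,1/2\}$,
$$\bar Z=\frac1{G_N}\mathbb E\sum_{k<\nu\wedge N}e^{S_k}\big((\nu\wedge N)-k\big)\le\mathbb E\sum_{k<\nu}(2-S_k)e^{S_k}\le5\,\mathbb E\sum_{k<\nu}e^{tS_k}.$$
The last step uses $(2-s)e^s\le5e^{ts}$ for $s<1$.

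Let $\psi(t)=\mathbb Ee^{t\xi_1}$. Telescoping gives
$$\mathbb Ee^{tS_{\nu\wedge n}}-1=(\psi(t)-1)\,\mathbb E\sum_{k<\nu\wedge n}e^{tS_k}.$$
Since $S_{\nu\wedge n}\le1+\log\rho$, the left side has absolute value at most $e\rho$. Letting $n\to\infty$ gives $\bar Z\le5e\rho/|\psi(t)-1|$. Now
$$(\psi(\tfrac12)-1)-2(\psi(\tfrac14)-1)=\mathbb E(e^{\xi_1/4}-1)^2\gtrsim1,$$
because $\Pr(\xi_1^2\ge\kappa/2)\ge\kappa^2/(4\mathbb E\xi_1^4)$ by the Paley–Zygmund inequality. So $|\psi(t)-1|\gtrsim1$ for at least one of the two values of $t$, and $\tau\gtrsim G_N$. ∎

### E.3 Deferred Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $m_N=\mathbb E\max_{0\le k\le N}S_k$ and $J=\#\{i\ge0:\nu_i\le N\}$. We use the truncated renewal argument of [21].

The sum $\sum_{i<J}\big((\nu_{i+1}-\nu_i)\wedge N\big)$ lies in $[N,2N]$. By the strong Markov property, its mean is $G_N\,\mathbb EJ$. Each completed gap raises $S$ by between $1$ and $1+\log\rho$, so
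$$J\le1+\max_{k\le N}S_k\le(2+\log\rho)J.$$
It follows that $G_N\asymp N/(1+m_N)$. It therefore suffices to prove
$$1+m_N\asymp\begin{cases}\sqrt N+|\Delta|N,&\Delta\le0,\\ \min(\sqrt N,1/\Delta),&\Delta>0.\end{cases}\tag{8}$$

Doob's inequality for $S_k+\Delta k$ gives $m_N\lesssim\sqrt N+\max(0,-\Delta)N$. Kingman's inequality [20] states that a random walk with drift $-\Delta<0$ and finite step variance satisfies $\mathbb E\sup_kS_k\le\operatorname{Var}(\xi_1)/(2\Delta)$. Together with $|\Delta|\lesssim1$, these give the upper bounds in (8).

For the lower bounds, note that
$$\mathbb ES_n^2=n\operatorname{Var}(\xi_1)+n^2\Delta^2\ge\tfrac12(n\kappa+n^2\Delta^2),\qquad\mathbb ES_n^4\lesssim n^2+n^4\Delta^4.$$
Hölder's inequality gives $\mathbb E|S_n|\ge(\mathbb ES_n^2)^{3/2}(\mathbb ES_n^4)^{-1/2}\ge c_0\sqrt n$ for a constant $c_0>0$. Hence, for $n\le N$,
$$m_N\ge\mathbb E\max(S_n,0)\ge\tfrac12(c_0\sqrt n-\Delta n).$$
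If $\Delta\le0$, take $n=N$. If $\Delta>0$, take $n=N\wedge\lfloor c_0^2/(4\Delta^2)\rfloor$, which gives $m_N\ge c_0\sqrt n/4$. This proves (8). ∎

*Proof of Lemma 4.* Given $\mathbf d$, draw two independent copies $(\mathbf p,X)$ and $(\mathbf p',X')$. Then $\mathbb EQ^2=\mathbb E[(\nu\wedge N)(\nu'\wedge N)]$.

Let $\sigma$ be the first position at which $X$ and $X'$ differ. It is geometric with parameter $\gamma=\mathbb E\sum_vq(v)(1-q(v))$, where $p,q$ now denote the root rows. A variable in $[0,1]$ with mean $\mu$ has mean absolute deviation at most $2\mu(1-\mu)$. Therefore
$$\kappa\le D\le\mathbb E\sum_v\frac{(p(v)-q(v))^2}{q(v)}\le\rho\,\mathbb E\sum_v|p(v)-q(v)|\le2\rho\gamma,$$
and so $\|\sigma\|_2\lesssim1$.

Put $A=\sum_{k\le\sigma}(|\xi_k|+|\xi'_k|)$. Given $\sigma\ge k$, each of $\xi_k$ and $\xi'_k$ has the law of $\xi_1$. Minkowski's inequality gives
$$\|A\|_2\le2\|\xi_1\|_2\sum_{k\ge1}(1-\gamma)^{(k-1)/2}\lesssim1.$$

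After $\sigma$, the two paths lie in disjoint subtrees. Their later increments thus form independent copies of $S$, independent of $(\sigma,A)$. Each walk is at least $-A$ at time $\sigma$, so it has reached $1$ once it rises by a further $1+A$. By (7) and $G_N\ge1$,
$$\mathbb EQ^2\le\mathbb E\big(\sigma+(2+A)G_N\big)^2\lesssim G_N^2.\qquad∎$$

## F Limitations

**Constants and small budgets.** We determine orders of growth, and not the leading constant of the mean. Algorithm 1 withholds probability at every node and may be worse than RheoSampling at small budgets. We report no experiments and make no claim about wall-clock time.

**Beam width and calibration.** RheoSampling uses $K$ for both the pool size and the beam width. Our construction keeps the pools small but lets the layers widen with $R$. It also needs the calibrated draft with full support. Fixed beams and truncated drafts are covered by the upper bounds only.

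**One round.** Losslessness is defined as in [1], with fresh target samples after the round. Bounds (5) and (6) use only that $X$ has law $p$ and that accepted prefixes lie in $T$. They therefore also apply to a round whose continuation reuses its random draws, as in [13]. The $\sqrt{\log R}$ upper bound relies on (4) and on fresh rows, and we do not claim it beyond that setting.
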